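# Instance-Optimal Exploration against Strong Data Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning when an adaptive adversary may rewrite the rewards and transitions in an $\epsilon$-fraction of the episodes, and the learner must explore on its own. We characterize the best achievable optimality gap for every transition model $P$ by one quantity, its *exploration modulus* $\omega_P(\epsilon)$. No learner can guarantee a gap below $\omega_P(\epsilon)/8-\epsilon$, even if it knows $P$. A single learner, knowing neither $P$ nor $\epsilon$, attains $\omega_P(\epsilon)$ up to a factor polynomial in the horizon, the number of actions and $\log(1/\epsilon)$. It works with any function class that contains the rewards and all Bellman backups, and the size of the class affects only the number of episodes. We then show that this guarantee is computationally out of reach. Unless NP has quasi-polynomial randomized algorithms, every efficient learner suffers a constant gap on some tabular MDPs whose modulus is at most $\epsilon^{0.99}$. Finally, for tabular MDPs with coverability $C$, we give a polynomial-time learner with the optimal rate $\tilde O(\sqrt{C\epsilon})$.

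## 1 Introduction

A reinforcement learning (RL) agent collects its own data, so an attacker can hurt it in two ways. The attacker can bias what the agent estimates, or conceal what the agent rarely sees. Robust statistics offers defenses against the first attack. The second is a problem of exploration: a reward met in less than an $\epsilon$-fraction of the episodes can be erased without trace.

Zhang et al. (2021) introduced the $\epsilon$-contamination model for online RL. Given an exploratory reset distribution, their filtered policy gradient method finds an $O(\epsilon^{1/4})$-optimal policy, with no explicit dependence on the feature dimension $d$. Without that distribution, their guarantee is $\tilde O(d^2\epsilon^{1/7})$. They asked whether a learner that explores can have a dimension-free guarantee, and what the best possible guarantee is. Later work improved the worst-case rates, but three issues remain.

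1. **Size vs. structure:** Known bounds multiply $\epsilon$ by the number of states, the dimension or the eluder dimension. They do not say which large problems tolerate a constant fraction of corruption.
2. **Worst case vs. instance:** Known lower bounds concern the hardest member of a class. They do not give the limit of robustness in a particular environment.
3. **Computation:** In mean estimation, dimension-free robustness is attainable in polynomial time. Whether this holds for exploration is unknown.

In this work we address all three. The exploration modulus $\omega_P(\epsilon)$ is, roughly, the largest probability with which a policy can reach an event that the best exploration strategy sees with probability at most $\epsilon$. We prove that it determines the optimal gap for every $P$, up to factors in the horizon, the number of actions and $\log(1/\epsilon)$ (Theorems 3.1 and 4.1). Up to those factors, unknown and corrupted dynamics are no harder than known and clean ones.

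For linear MDPs with norm bound $W$, the resulting gap is $\tilde O(\min\{d\epsilon,\,W^{2/3}\epsilon^{1/3}\})$, with no coverage assumption. We also prove that efficient learners cannot approach the modulus, even in tabular MDPs with known dynamics (Theorem 5.1). Under coverability, efficiency can be recovered (Theorem 6.1).

## 2 Related Work

**RL with corrupted rewards and transitions.** Lykouris et al. (2021) initiated the study of exploration under corruption. Chen et al. (2021) and Wei et al. (2022) made the cost of corruption additive in the regret. Ye et al. (2023, 2024) treat general function classes and pay a factor of the eluder dimension. In linear bandits, a factor $d$ is necessary against an adversary that sees the action (Bogunovic et al., 2021; Liu et al., 2024). Our lower bound uses the reward-hiding attack of those works. Chen and Rakhlin (2025) bound the minimax risk of a model class under Huber contamination. Our characterization holds separately for each transition model, against the stronger budgeted adversary.

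**Coverage.** Xie et al. (2023) showed that the existence of a covering distribution suffices for online RL without corruption. Amortila et al. (2024) turned coverage into an exploration objective, and Al-Marjani et al. (2023) build covers of tabular MDPs with a no-regret game. We use such a game together with version-space pessimism (Xie et al., 2021). Truncation is a known way to stop errors from compounding across steps (e.g., Golowich et al., 2024). Our truncation depends on the policy and appears only in the analysis.

**Robust statistics.** Donoho and Liu (1988) showed that minimum-distance estimators attain a modulus of continuity. Theorem 4.1 is an interactive counterpart, and its regression step is that of Yatracos (1985). Efficient dimension-free mean estimators are due to Diakonikolas et al. (2016) and, up to a logarithmic factor, Lai et al. (2016).

**Hardness.** Abbasi-Yadkori et al. (2013) proved hardness when the transitions are adversarial in every episode. In our construction they are fixed and known. We use sum-check (Lund et al., 1992) with low-degree testing, following Babai et al. (1991), and the leftover hash argument (Impagliazzo et al., 1989).

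## 3 Problem Definitions

An episodic MDP has a state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a horizon $H$, an initial state $s_1$, transition kernels $P_h$, and rewards in $[0,1]$ with means $r_h(s,a)$. Policies are Markov. The expected total reward of $\pi$ is $V^\pi$, and its *gap* is $V^*-V^\pi$. A *mixture* is a distribution over policies.

**Notation.** We write $d_h^\pi$ and $d_h^p$ for the law of $s_h$ under a policy $\pi$ or a mixture $p$. For a measure $\mu$, let $\mu(f)=\int f\,d\mu$. Let $P_hv(s,a)=\mathbb E[v(s_{h+1})\mid s_h=s,a_h=a]$. All functions are measurable, and $c$ is a large absolute constant.

**Assumption 3.1 (Completeness).** The learner knows a class $\mathcal G$ of functions $\mathcal S\times\mathcal A\to[0,1]$ that contains $r_h$ and $P_hv$, for every $h$ and every $v:\mathcal S\to[0,1]$. Its sup-norm covering number at radius $\eta$ is $\mathcal N(\eta)<\infty$.

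**Remark 3.1.** This assumption is standard in general function approximation (Wang et al., 2020). It holds in tabular MDPs, linear MDPs, and low-rank MDPs whose unknown features lie in a finite class. It is stronger than the linearity of all $Q^\pi$ assumed by Zhang et al. (2021). We assume no bound on the eluder dimension.

### 3.1 The Contamination Model

**Definition 3.1 ($\epsilon$-contamination; Zhang et al., 2021).** The learner plays $K$ episodes and outputs a policy $\hat\pi$. The adversary knows the MDP, the algorithm and the history. At each step it sees the reward and next state drawn by the environment, and may replace both. It may intervene in at most $\epsilon K$ episodes.

The gap of $\hat\pi$ is measured in the clean MDP. Our learners clip observed rewards to $[0,1]$.

### 3.2 The Exploration Modulus

**Definition 3.2.** The exploration modulus of $P$ is

$$\omega_P(\epsilon)=\max_{h\le H}\ \inf_{p}\ \sup\big\{d_h^\pi(f)\ :\ \pi\text{ a policy},\ f:\mathcal S\to[0,1],\ d_h^p(f)\le\epsilon\big\}.$$

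It is nondecreasing. Constant functions show that $\omega_P(\epsilon)\ge\min\{\epsilon,1\}$. Rescaling $f$ shows that $\omega_P(t\epsilon)\le t\,\omega_P(\epsilon)$ for $t\ge1$.

**Theorem 3.1 (Lower bound).** Fix any $P$, any class $\mathcal G$ that contains its backups $P_hv$, and any learner, which may know $P$ and $\epsilon$. Let $\bar\epsilon=\max\{\epsilon,1/K\}$. There are mean rewards in $\mathcal G$, and an adversary that alters only rewards, such that

$$\mathbb E[V^*-V^{\hat\pi}]\ \ge\ \omega_P(\bar\epsilon)/8-\bar\epsilon .$$

The proof observes how the learner behaves when all rewards are zero, and hides a reward in a reachable place that it seldom visits. The next proposition bounds the modulus in familiar models.

**Proposition 3.1.** Let $\epsilon\le1$. Each hypothesis below is assumed for every $h$.

- (a) If some mixture $p$ has $d_h^\pi\le\kappa\,d_h^p$ for all $\pi$, then $\omega_P(\epsilon)\le\kappa\epsilon$.
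- (b) If $P_h(\cdot\mid s,a)=\langle\phi_h(s,a),\mu_h(\cdot)\rangle$ in $\mathbb R^d$, then $\omega_P(\epsilon)\le2d\epsilon$.
- (c) If some measure of mass $C$ dominates every $d_h^\pi$ (*coverability* $C$), then $\omega_P(\epsilon)\le3\sqrt{C\epsilon}$.
- (d) If in (b) we have $\|\phi_h\|_2\le1$ and $\|\mu_h(E)\|_2\le W$ for all sets $E$, then $\omega_P(\epsilon)\le4W^{2/3}\epsilon^{1/3}$.

For $\kappa,d,C\ge2$, the bounds in (a)–(c) are tight up to constants whenever they are at most 1. The tight examples have two actions and logarithmic horizon.

## 4 PHC: Attaining the Modulus with Unknown Dynamics

Our main result matches Theorem 3.1 for all $P$ simultaneously.

**Theorem 4.1 (Instance-optimal robustness).** There is a learner, given $\mathcal G$ and $K$ but not $P$ or $\epsilon$, with the following guarantee. Suppose Assumption 3.1 holds, $\epsilon\le1/2$, and $K\ge c\,\epsilon^{-3}\log(\mathcal N(\epsilon)/\epsilon)$. Then under $\epsilon$-contamination,

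$$\mathbb E[V^*-V^{\hat\pi}]\ \le\ cH^2\,\omega_P\!\big(cAH^3\epsilon\log^3\tfrac2\epsilon\big)\ \le\ c^2AH^5\log^3\tfrac2\epsilon\cdot\omega_P(\epsilon).$$

**Remark 4.1 (Dimension-free guarantees).** Proposition 3.1 gives the following rates, with factors of $A$, $H$ and $\log(1/\epsilon)$ suppressed.

| Structure | Gap | Matching lower bound |
|---|---|---|
| A $\kappa$-exploratory mixture exists but is not given | $\kappa\epsilon$ | yes |
| Rank $d$, with known or unknown features | $d\epsilon$ | yes |
| Coverability $C$ | $\sqrt{C\epsilon}$ | yes |
| Linear MDP with norm bound $W$ | $W^{2/3}\epsilon^{1/3}$ | open |

In the last row, $W$ bounds the backups of all events. A norm bound on the functions $Q^\pi$ alone does not give a dimension-free guarantee (Appendix A).

**Remark 4.2 (Learnability).** An adversary need not spend its budget, so Theorem 4.1 also applies to clean data. With Theorem 3.1, it shows that the clean gap can be driven to zero, uniformly over rewards in $\mathcal G$, if and only if $\omega_P(\epsilon)\to0$ as $\epsilon\to0$.

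The learner is built from a routine that we call *Pessimistic Hedged Cover* (PHC). Its inputs are powers of two $\lambda\le\Delta\le1/2$, which represent the guess $\omega_P(\lambda)<\Delta$, and a batch size $N$. Put

$$\eta=\frac{\lambda}{4000AH^2},\qquad M=\frac{24H\Delta}{\lambda},$$

and let $\mathcal G_\eta$ be a minimal $\eta$-net of $\mathcal G$. PHC uses the following objects.

- A *disagreement* is a function $z(s)=\max_a|g(s,a)-g'(s,a)|$ with $g,g'\in\mathcal G_\eta$. A *test* is a function $1-\prod_{i=1}^{5H}(1-z_i)$, where the $z_i$ are disagreements.
- $\Pi$ is the set of policies that at each step are greedy for some $g+Hg'$ with $g,g'\in\mathcal G_\eta$. Ties are broken in a fixed order.
- *Batch* $h$ consists of the tuples $(s^t,a^t,r^t,s'^t)$, $t\le N$, observed at step $h$ of $N$ episodes. We write $\hat{\mathbb E}_hf=\frac1N\sum_tf(s^t)$.
- A function $g\in\mathcal G_\eta$ *fits* targets $(y^t)$ in a batch if, for all $g',g''\in\mathcal G_\eta$,
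$$\Big|\frac1N\sum_t\operatorname{sign}(g'-g'')(s^t,a^t)\,\big(g(s^t,a^t)-y^t\big)\Big|\le3\eta .$$
- The *pessimistic reach* $\underline d_h^\pi(u)$ is the minimum of $v_1(s_1)$ over sequences with $v_h=u$ and $v_j=g_j(\cdot,\pi_j(\cdot))$ for $j<h$, where $g_j$ fits the targets $v_{j+1}(s'^t)$ in batch $j$. Empty minima are 0.

**Algorithm 1: PHC$(\Delta,\lambda,N)$**

1. For $h=1,\dots,H$:
   - Call a test $f$ *certified* if $\underline d_h^{\pi_f}(f)\ge3\Delta$ for some $\pi_f\in\Pi$.
   - For $t=1,\dots,N$:
     - Weight the certified tests by $w_t(f)\propto\exp(-\eta\sum_{t'<t}f(s^{t'}))$. Set $\bar f_t=\mathbb E_{f\sim w_t}f$ and $u_t=1-(1-\bar f_t)^M$.
     - With probability $1/2$, choose $\pi_f$ for $f\sim w_t$. Otherwise choose $\arg\max_{\pi\in\Pi}\underline d_h^\pi(u_t)$. If no test is certified, choose any policy.
     - Follow the chosen policy for $h-1$ steps, take a uniformly random action, and add step $h$ to batch $h$.
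2. Return the $\pi\in\Pi$ that maximizes $\sum_h\min_g\underline d_h^\pi\big(g(\cdot,\pi_h(\cdot))\big)$, where $g$ ranges over the functions that fit the rewards of batch $h$.

The proof of Theorem 4.1 rests on two lemmas. Both assume that

$$\omega_P(\lambda)<\Delta,\qquad\text{at most }\eta N\text{ episodes are corrupted},\qquad N\ge c\,\eta^{-3}\log(\mathcal N(\eta)/\eta).\tag{1}$$

They hold on an event of probability at least $1-\eta$, defined in Appendix B.

Call a disagreement *unseen* in batch $h$ if $\hat{\mathbb E}_hz\le7A\eta$. Call batch $h$ *covering* if every test certified at step $h$ has $\hat{\mathbb E}_hf>35AH\eta$. Let $\mathcal U$ consist of the functions $g(\cdot,\pi_j(\cdot))$ with $g\in\mathcal G_\eta$ and $\pi\in\Pi$, together with all convex combinations of functions $1-\prod_{i=1}^{5HM}(1-z_i)$. It contains every test. It also contains $u_t$, since $(1-\bar f_t)^M=\mathbb E\prod_{i\le M}(1-f_i)$ for independent $f_i\sim w_t$.

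**Lemma 4.1 (Thinning).** Suppose batches $1,\dots,h-1$ are covering. For each $\pi\in\Pi$ there is a measure $\tilde d_h\le d_h^\pi$, of mass at least $1-5(h-1)\Delta$, such that

$$\tilde d_h(u)-2\Delta\ \le\ \underline d_h^\pi(u)\ \le\ d_h^\pi(u)+H\eta\qquad\text{for all }u\in\mathcal U.$$

If batch $h$ is also covering, there is a measure $\mu_h\le\tilde d_h$, of mass at least $1-5h\Delta$, with $\mu_h(z)\le\Delta/H$ for every disagreement $z$ unseen in batch $h$.

The accuracy $2\Delta$ does not depend on the mass discarded earlier. Errors therefore add across steps instead of multiplying.

**Lemma 4.2 (Hedging).** If batches $1,\dots,h-1$ are covering, then so is batch $h$.

The difficulty here is that the learner must collect reward of order $\lambda/H$ from $\bar f_t$, while it can plan only to the much coarser accuracy $H\Delta$. If the certified tests overlap heavily, their own policies $\pi_f$ collect this reward. If they do not, the unknown optimal mixture must visit their union often. The amplified reward $u_t$ is then large enough for coarse planning to find.

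## 5 The Computational Price of Robust Exploration

PHC enumerates exponentially many tests. Our second result shows that no efficient substitute exists. Here a learner outputs each of its policies as a table, and fixes $K$ as a function of its input.

**Theorem 5.1 (Hardness).** Assume $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{\operatorname{polylog}n})$, and fix $\gamma>0$. No learner running in time $\operatorname{poly}(|\mathcal S|,H,1/\epsilon)$ has expected gap at most $1/2$ under $\epsilon$-contamination on all tabular instances with

$$A=2,\qquad H\le\log^2(1/\epsilon),\qquad\omega_P(\epsilon)\le\epsilon^{1-\gamma}.$$

This holds even if the learner is given $P$ and $\epsilon$, and only rewards are corrupted.

On the same instances, Theorem 4.1 achieves gap $\tilde O(\epsilon^{1-\gamma})$ with polynomially many episodes. Without corruption, they are solvable in polynomial time, like all tabular MDPs.

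In the construction, the MDP is the verifier of an interactive proof and the policy is the prover. The state retains only a short hash of each proof. The honest prover produces one particular hash, and every other behavior produces an almost uniform one. A good exploration strategy therefore exists, but finding it requires the witness.

## 6 Efficient Robust Exploration under Coverability

The hard instances are covered only after a small part of each policy's occupancy is discarded. Exact coverability makes the problem tractable.

**Theorem 6.1.** Consider tabular MDPs with $S$ states and coverability $C$. Given $C$ and $\epsilon$, a learner using $\operatorname{poly}(S,A,H,1/\epsilon)$ episodes and time guarantees, under $\epsilon$-contamination,

$$\mathbb E[V^*-V^{\hat\pi}]\le cH^3\sqrt{AC\epsilon\log(3S)} .$$

The dependence on $C$ and $\epsilon$ is optimal by Theorem 3.1 and Proposition 3.1. The obstacle is that a few false transitions can greatly inflate the coverability of the estimated model. We multiply each estimated transition probability by a factor $e^{-\theta}$. The coverability of the damped model is convex in $\theta$, so it can be repaired efficiently.

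## 7 Discussions

Under completeness, the limit of robustness is a property of the dynamics alone, up to factors in $A$, $H$ and $\log(1/\epsilon)$. It can be reached with polynomially many episodes but, in general, not in polynomial time. Several questions remain.

1. Our bounds differ by a factor $\tilde O(AH^5)$. A bandit with $A$ arms shows that a formula in $P$ alone must lose a factor of order $A$. What is the right power of $H$?
2. Does Theorem 6.1 extend to linear MDPs?
3. Which modulus governs robustness when only the functions $Q^\pi$ are realizable?

# Appendices

- Appendix A proves the lower bound and the bounds on the modulus.
- Appendix B analyzes PHC.
- Appendix C proves the hardness result.
- Appendix D gives the efficient algorithm.

## A Proofs for Section 3

**Proof of Theorem 3.1.** Let $h$ attain the maximum in $\omega_P(\bar\epsilon)$. If $h=1$, then $\omega_P(\bar\epsilon)=\bar\epsilon$ and there is nothing to prove.

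Run the learner on $P$ with zero rewards, and call this the null run. Let $p$ be the law of the policy in a uniformly random episode, and let $p'$ be the law of the output. Apply Definition 3.2 to $(p+p')/2$ and divide the resulting function by 4. This gives an $f$ with

$$d_h^p(f)\le\bar\epsilon/2,\qquad d_h^{p'}(f)\le\bar\epsilon/2,\qquad\sup_\pi d_h^\pi(f)\ge\omega_P(\bar\epsilon)/4-\bar\epsilon .$$

Give a Bernoulli reward of mean $P_{h-1}f$ at step $h-1$, independent of the transition, and no other reward. Then $V^\pi=d_h^\pi(f)$. The adversary erases rewards while its budget lasts.

Draw these rewards alongside the null run without showing them to the learner. Their number $X$ has mean at most $\bar\epsilon K/2$, so $X<\bar\epsilon K$ with probability at least $1/2$. On this event $X\le\epsilon K$, and the attacked run coincides with the null run. The expected gap is therefore at least $V^*/2-d_h^{p'}(f)\ge\omega_P(\bar\epsilon)/8-\bar\epsilon$. ∎

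**Proof of Proposition 3.1.** Part (a) is immediate. For (b), the measures $d_h^\pi$ form a bounded set whose span has dimension at most $d$. Choose a basis among them whose absolute determinant is at least half the supremum (Awerbuch and Kleinberg, 2008). By Cramer's rule, each $d_h^\pi$ has coefficients in $[-2,2]$. The uniform mixture of the basis policies thus satisfies (a) with $\kappa=2d$.

For (c) and (d), let $\Psi(R)$ be the supremum of the mass of $\max_{i\le R}d_h^{\pi_i}$, over all $h$ and $\pi_1,\dots,\pi_R$. Fix $h$. Add policies one at a time, as long as some policy raises the mass of the current maximum by more than $\Psi(R)/R$. This stops with fewer than $R$ policies. At that point $d_h^\pi(f)\le\sum_id_h^{\pi_i}(f)+\Psi(R)/R$ for all $\pi$ and $f$. Hence

$$\omega_P(\epsilon)\le R\epsilon+\Psi(R)/R .$$

In (c) we have $\Psi(R)\le C$, and we take $R=\lceil\sqrt{C/\epsilon}\rceil$.

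In (d), note that $W\ge1$. The mass of the maximum is $\sum_id_h^{\pi_i}(E_i)$ for some disjoint sets $E_i$. For $h\ge2$ this is at most $\sum_i\|\mu_{h-1}(E_i)\|_2$. With independent random signs $\sigma_i$,

$$\sum_i\|\mu_{h-1}(E_i)\|_2^2=\mathbb E\Big\|\sum_i\sigma_i\mu_{h-1}(E_i)\Big\|_2^2\le4W^2 .$$

So $\Psi(R)\le2W\sqrt R$, and we take $R=\lceil(W/\epsilon)^{2/3}\rceil$.

For tightness, let $R\le1/\epsilon$ be a power of two. With probability $R\epsilon$, the first transition enters a deterministic binary tree with $R$ leaves. Otherwise it enters a sink. Every mixture visits some leaf with probability at most $\epsilon$, so $\omega_P(\epsilon)\ge R\epsilon$. This model has $\kappa\le R$, rank at most $R+1$, and coverability at most $1+R^2\epsilon$. In each case take the largest admissible $R$. ∎

To justify the last claim of Remark 4.1, start at the root of a tree with $R\ge4/\epsilon$ leaves. In the proof of Theorem 3.1, let $f$ indicate the leaf least visited by $(p+p')/2$. The expected gap is then at least $(1-\epsilon)/2$. Yet with one-hot features, every $Q_h^\pi$ has a parameter of norm at most 1.

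## B Proofs for Section 4

Until Section B.4 we assume (1). Note that $4H\eta\le\Delta$.

### B.1 The good event

Let $p_t$ be the mixture played in episode $t$ of batch $h$. With probability at least $1-\eta$, the following hold in every batch.

- **(E1)** For every $v\in\mathcal U$, each $g\in\mathcal G_\eta$ within $\eta$ of $P_hv$ fits the targets $v(s'^t)$. Each $g\in\mathcal G_\eta$ within $\eta$ of $r_h$ fits the rewards.
- **(E2)** The disagreement $z$ of any $g,g'\in\mathcal G_\eta$ satisfies $\hat{\mathbb E}_hz\le A\big(\frac1N\sum_t|g-g'|(s^t,a^t)+\eta\big)$.
- **(E3)** If some test is certified, then $\frac1N\sum_t\bar f_t(s^t)\ge\frac1N\sum_td_h^{p_t}(\bar f_t)-2\eta$.

For (E1), first use the outcomes that the environment drew at $(s^t,a^t)$, before any replacement. For a fixed sign function and a fixed $v$, the centered terms are bounded martingale differences. By linearity it suffices to treat the finitely many generators of $\mathcal U$. There are at most $\mathcal N(\eta)^{10HM}+\mathcal N(\eta)^3$ of them, and $10HM\le1/\eta$. Azuma's inequality and a union bound make all the averages at most $\eta$ in absolute value. Corruption adds at most $\eta$, and so does the error of the net.

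For (E2), apply Azuma's inequality to the uniform actions, and bound the maximum over actions by their sum.

For (E3), couple each episode to a clean trajectory that agrees with it until the first intervention. Apply Azuma's inequality to the clean trajectories. Corruption again adds at most $\eta$.

We work on this event. Suppose $g$ and $g'$ fit the same targets. Subtracting their constraints for $\operatorname{sign}(g-g')$ gives $\frac1N\sum_t|g-g'|(s^t,a^t)\le6\eta$. By (E2),

$$\text{two functions that fit the same targets have an unseen disagreement.}\tag{2}$$

We also need two facts about $\Pi$. A policy that is greedy for functions within $\xi$ of the optimal $Q$-functions loses at most $2H\xi$. For a terminal reward $u(s_h)\in[0,1]$, the optimal $Q$-functions lie in $\mathcal G$. So some $\pi\in\Pi$ maximizes $d_h^\pi(u)$ to within $2H\eta\le\Delta$. For the true rewards, $Q_h^*=r_h+H\,P_h(V_{h+1}^*/H)$. So some $\pi\in\Pi$ has gap at most $4H^2\eta\le H\Delta$.

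### B.2 Proof of Lemma 4.1

For the upper bound, choose each $g_j$ within $\eta$ of $P_jv_{j+1}$. This sequence is admissible by (E1), and it has $v_1(s_1)\le d_h^\pi(u)+H\eta$.

We construct the measures by induction. Let $\tilde d_1$ be the point mass at $s_1$. Let $\tilde d_{j+1}$ be the image of $\mu_j$ under one step of $\pi$.

Suppose $\mu_1,\dots,\mu_{h-1}$ have been constructed, and take any admissible sequence for $\underline d_h^\pi(u)$. By (E1) and (2), each $g_j$ has an unseen disagreement with a function within $\eta$ of $P_jv_{j+1}$. Since $v_j\ge0$,

$$\tilde d_j(v_j)\ \ge\ \mu_j(v_j)\ \ge\ \tilde d_{j+1}(v_{j+1})-\Delta/H-\eta .$$

Summing over $j<h$ gives $v_1(s_1)\ge\tilde d_h(u)-2\Delta$.

Now suppose batch $h$ is covering. Start from $\mu=\tilde d_h$. While some unseen $z$ has $\mu(z)>\Delta/H$, replace $\mu$ by $(1-z)\mu$.

After $n\le5H$ replacements, the removed mass is $\tilde d_h(f)$, where $f=1-\prod_{i\le n}(1-z_i)$. This $f$ is a test, because 0 is a disagreement. It satisfies $\hat{\mathbb E}_hf\le7An\eta\le35AH\eta$, so it is not certified. Therefore

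$$\tilde d_h(f)\le\underline d_h^\pi(f)+2\Delta<5\Delta .$$

Each replacement removes more than $\Delta/H$, so the process stops before $n=5H$. Its final measure is the required $\mu_h$. ∎

### B.3 Proof of Lemma 4.2

Assume some test is certified, since otherwise the claim is vacuous. Fix an episode and drop $t$ from $w_t,\bar f_t,u_t$. We first show that

$$d_h^{p_t}(\bar f)\ \ge\ \frac{\Delta}{4M}=\frac{\lambda}{96H}.\tag{3}$$

Let $Y=\{s:\bar f(s)\ge1/M\}$. By Lemma 4.1, every certified $f$ has $d_h^{\pi_f}(f)\ge2\Delta$. So one of the following cases occurs.

*Case 1: tests of total weight at least $1/2$ have $d_h^{\pi_f}(f1_Y)\ge\Delta$.* Each such $\pi_f$ reaches $Y$ with probability at least $\Delta$, so $d_h^{\pi_f}(\bar f)\ge\Delta/M$. One of these policies is played with probability at least $1/4$. This gives (3).

*Case 2: tests of total weight at least $1/2$ have $d_h^{\pi_f}(f1_{Y^c})\ge\Delta$.* Since $\omega_P(\lambda)<\Delta$, a single mixture $p$ has $d_h^p(f1_{Y^c})>\lambda$ for all these tests. Hence $d_h^p(\bar f1_{Y^c})\ge\lambda/2$. On $Y^c$ we have $u\ge1-e^{-M\bar f}\ge M\bar f/2$, so

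$$d_h^p(u)\ge M\lambda/4=6H\Delta .$$

Some $\pi\in\Pi$ therefore has $d_h^\pi(u)\ge(6H-1)\Delta$. By Lemma 4.1,

$$\underline d_h^\pi(u)\ge(6H-1)\Delta-5(H-1)\Delta-2\Delta\ge2\Delta .$$

By the same lemma, the maximizer $\pi'$ of the pessimistic reach has $d_h^{\pi'}(u)\ge\Delta$. Since $u\le M\bar f$, it has $d_h^{\pi'}(\bar f)\ge\Delta/M$. It is played with probability at least $1/2$, which gives (3).

Exponential weights with rate $\eta$, over $n$ experts with losses in $[0,1]$, has regret at most $(\ln n)/\eta+\eta N/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here $n\le\mathcal N(\eta)^{10H}$, so the regret is at most $\eta N$. With (E3) and (3), every certified $f$ has

$$\hat{\mathbb E}_hf\ \ge\ \frac{\lambda}{96H}-3\eta\ >\ 35AH\eta .\qquad∎$$

### B.4 Proof of Theorem 4.1

**A correct guess.** Assume (1) and the good event. All batches are covering, by Lemma 4.2. Let $\underline r_h^\pi$ be the $h$-th term in the final objective of Algorithm 1.

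Choosing $g$ within $\eta$ of $r_h$ shows that $\underline r_h^\pi\le\mathbb E_\pi r_h+\Delta$. For any $g$ that fits the rewards, Lemma 4.1 and (2) give

$$\underline d_h^\pi\big(g(\cdot,\pi_h(\cdot))\big)\ \ge\ \mu_h\big(g(\cdot,\pi_h(\cdot))\big)-2\Delta\ \ge\ \mu_h\big(r_h(\cdot,\pi_h(\cdot))\big)-4\Delta .$$

Thus $\underline r_h^\pi\ge\mathbb E_\pi r_h-(5H+4)\Delta$. The output is within $10H^2\Delta$ of the best policy in $\Pi$, so its gap is at most $11H^2\Delta$.

**The learner.** Let $N_j=\lfloor K/(6Hj^3)\rfloor$. Process the pairs $1\le i\le j$ with $N_j\ge1$, in decreasing order of $j$. Maintain an incumbent policy, which is initially arbitrary. For each pair, run PHC$(2^{-i},2^{-j},N_j)$. Then play its output and the incumbent for $N_j$ episodes each, and keep the one with the higher observed mean return. Return the final incumbent. This uses at most $\sum_j3HjN_j\le K$ episodes.

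**One guess is correct.** Let $\ell=\lceil\log_2(2/\epsilon)\rceil$ and $\lambda_0=48000AH^3\ell^3\epsilon$. If $\omega_P(2\lambda_0)\ge1/2$, the claimed bound exceeds $H$ and we are done.

Otherwise choose $\lambda=2^{-j}\in[\lambda_0,2\lambda_0)$ and $\Delta=2^{-i}\in(\omega_P(\lambda),2\omega_P(\lambda)]$. Then $1\le i\le j\le\ell$, and the corresponding $\eta$ satisfies $12Hj^3\epsilon\le\eta\le1$. It follows that $N_j\ge K/(12Hj^3)\ge\epsilon K/\eta$. Together with the lower bound on $K$, this verifies (1).

**The comparisons.** At most $j^2$ comparisons take place from this run onward, each with at least $N_j$ episodes per policy. Each loses at most the sum of its two estimation errors. Corruption contributes at most $H\epsilon K/N_j\le H\eta$ to these errors in total. Sampling contributes at most $2j^2H/\sqrt{N_j}$ in expectation. This is $O(H\eta)$, since $N_j\ge\eta^{-3}$ and $\eta\le2^{-j}$.

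Failure of the good event costs at most $H\eta$. The expected gap is therefore $O(H^2\Delta)=O(H^2\omega_P(2\lambda_0))$. ∎

## C Proof of Theorem 5.1

We use two published results.

- *Isolation* (Valiant and Vazirani, 1986). There is a randomized polynomial-time map that sends unsatisfiable formulas to unsatisfiable ones. It sends a satisfiable formula to a uniquely satisfiable one with inverse-polynomial probability.
- *Low-degree test* (Arora and Sudan, 2003). There is an absolute integer $c_0\ge1$ with the following property. Let $\delta\le1/2$, $q\ge(2m/\delta)^{c_0}$ and $g:\mathbb F_q^m\to\mathbb F_q$. Suppose that on a uniformly random line, the best polynomial of degree at most $m$ agrees with $g$ on an expected fraction of at least $\delta$. Then some polynomial of total degree at most $m$ agrees with $g$ on at least a $\delta^{c_0}$ fraction of $\mathbb F_q^m$.

By isolation, it suffices to give a quasi-polynomial procedure that never accepts an unsatisfiable formula (NO), and accepts a uniquely satisfiable formula (YES) with constant probability.

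### C.1 The MDP

Introduce one Boolean variable per wire of the formula. This gives at most $2^m$ quadratic equations in at most $2^m$ variables, with the same number of solutions, where $m=O(\log n)$. Fix an integer $k\ge5/\gamma$, assume $m$ is large, and put

$$D=2^{m^2},\qquad\delta=D^{-k-1}/4,\qquad q=D^{3c_0(k+2)},\qquad T=m^3,\qquad\epsilon=D^{-T/2}.$$

Fix a set $G\subset\mathbb F_q$ of size $m+1$ containing 0 and 1. Identify the variables with values $w(a)$ for $a\in\{0,1\}^m$. Add equations that set the unused values to zero. Add linear equations that make $w$ agree on $G^m$ with the multilinear extension of its values on $\{0,1\}^m$. There are at most $D$ equations $E_i(w)=0$ in all.

A polynomial of total degree at most $m$ is determined by its values on $G^m$. Among such polynomials, the system has a unique solution $w^*$ in the YES case and none in the NO case.

A *stage* is the following protocol. It runs to the end even if a check fails.

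1. The verifier draws $\sigma\in\mathbb F_q$. It writes the equation $\sum_i\sigma^iE_i(w)=0$ as
$$\sum_{a,b\in G^m}\big[\alpha_\sigma(a,b)w(a)w(b)+\beta_\sigma(a,b)w(a)\big]=c_\sigma,$$
where $\alpha_\sigma,\beta_\sigma$ are interpolating polynomials of individual degree at most $m$. The initial claim is $c_\sigma$.
2. There are $2m$ rounds of sum-check. In each, the prover sends a univariate polynomial of degree at most $2m$. The verifier checks that its sum over $G$ equals the current claim. It then draws a field element, and takes the polynomial's value there as the new claim. The drawn elements form a uniform pair $(a,b)\in\mathbb F_q^{2m}$.
3. The prover sends a univariate polynomial $\ell$ of degree at most $m$. The verifier checks the last claim against the summand at $(a,b)$, using $\ell(0),\ell(1)$ in place of $w(a),w(b)$.
4. The verifier draws $\tau,\rho\in\mathbb F_q$ and sets $z=a+\tau(b-a)$. If all checks passed, it sets $y=\ell(\tau)$ and lets $o$ be the first $m^2$ bits of $\rho y$. Otherwise $y=\bot$ and $o$ is a uniform string of $m^2$ bits. The *record* of the stage is $(z,\rho,o)$.

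Under every strategy, $(z,\rho)$ is uniform. Two distinct field elements have the same hash with probability exactly $1/D$ over $\rho$.

In the YES case, call a record *canonical* if $o$ is the hash of $w^*(z)$. The honest prover sends the true partial sums and $\ell(\tau)=w^*(a+\tau(b-a))$, so its record is always canonical. A prover can also fail the first check on purpose.

The MDP runs $T$ stages. Its actions are the prover's bits, of which there are $n_0=O(m^4)$ per stage. Its state consists of the completed records and the transcript of the current stage. Thus $H=O(m^7)\le\log^2(1/\epsilon)$. There are $2^{\operatorname{poly}(m)}$ states, and $P$ can be computed from the formula in time $2^{\operatorname{poly}(m)}$.

### C.2 Only the witness is predictable

**Lemma C.1.** Let $g:\mathbb F_q^m\to\mathbb F_q$. In the YES case, assume $g(z)\ne w^*(z)$ for all $z$. Then every prover has $\Pr[y=g(z)]\le2\delta$.

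*Proof.* List the polynomials of degree at most $m$ that agree with $g$ on at least a $\delta^{c_0}/2$ fraction of the points. Two distinct such polynomials agree with each other on at most an $m/q$ fraction. Since $\delta^{-c_0}\le q^{1/3}$, inclusion–exclusion bounds the length of the list by $4\delta^{-c_0}$. No listed polynomial solves the system.

Let $Z$ be the set where $g$ agrees with some listed polynomial. Define $g'=g$ off $Z$, and $g'(z)=z_1^{m+1}$ on $Z$. Any polynomial of degree at most $m$ agrees with $g'$ on a fraction of at most $\delta^{c_0}/2+(m+1)/q<\delta^{c_0}$. The polynomial $\ell$ is fixed before $\tau$ is drawn, so the low-degree test gives

$$\Pr[y=g(z),\ z\notin Z]\le\delta+\Pr[a=b]=\delta+q^{-m}.$$

Now fix a listed $w$. It satisfies the combined equation with probability at most $D/q$. If it does not, the initial claim is false for $w$. Each round whose check passes turns a false claim into a true one with probability at most $2m/q$. If the last claim is false and its check passes, then $\ell$ differs from the restriction of $w$ to the line. The two then agree at $\tau$ with probability at most $m/q$. Hence $\Pr[y=w(z)]\le(D+5m^2)/q$.

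The total is at most $\delta+q^{-m}+4\delta^{-c_0}(D+5m^2)/q\le2\delta$. ∎

### C.3 YES instances have a small modulus

Fix a strategy for one stage. Let

$$\nu_{z,\rho}(o)=\Pr\big[y\notin\{w^*(z),\bot\}\text{ and }y\text{ hashes to }o\ \big|\ z,\rho\big].$$

Its total mass $\bar\nu_z\le1$ does not depend on $\rho$. The collision property and Lemma C.1 give

$$\mathbb E_{z,\rho}\sum_o\Big(\nu_{z,\rho}(o)-\frac{\bar\nu_z}D\Big)^2\ \le\ \mathbb E_z\sum_{y\in\mathbb F_q\setminus\{w^*(z)\}}\Pr[y\mid z]^2\ \le\ 2\delta .$$

For the last inequality, let $g(z)$ be the most likely value in the sum.

Call a non-canonical record *heavy* if $\nu_{z,\rho}(o)>2/D$. For such a record, $\nu_{z,\rho}(o)\le2D\,(\nu_{z,\rho}(o)-\bar\nu_z/D)^2$. Failed checks add at most $1/D<\nu_{z,\rho}(o)$ to its conditional probability. So a heavy record occurs with probability at most $8D\delta=2D^{-k}$.

Fix a step $h$. Let $p$ be the following mixture. In each stage completed before step $h$, it independently plays honestly or fails on purpose, with equal probabilities. In the current stage it sends uniform bits. Given $(z,\rho)$, it produces the canonical hash with probability at least $1/2$, and each other hash with probability $1/(2D)$.

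Take any policy $\pi$. Conditional on the earlier records, the likelihood ratio of a record under $\pi$ against $p$ is at most 6 if the record is not heavy. It is always at most $2D$. The ratio for the current transcript is at most $2^{n_0}$.

Under $\pi$, the probability of at least $T/k$ heavy records is at most $2^T(2D^{-k})^{T/k}\le\epsilon$. On all other states, the likelihood ratio is at most

$$6^TD^{T/k}2^{n_0}\le D^{2T/k}=\epsilon^{-4/k}.$$

Hence $d_h^\pi(f)\le\epsilon^{-4/k}d_h^p(f)+\epsilon$ for all $f:\mathcal S\to[0,1]$. This gives $\omega_P(\epsilon)\le\epsilon^{1-5/k}\le\epsilon^{1-\gamma}$.

### C.4 A robust learner decides the formula

Suppose the learner excluded by the theorem exists. Simulate it on $P$ with zero rewards, stopping at its time bound. Each policy that it plays or outputs defines a prover at each state that begins a stage. Accept if one of these provers has

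$$\mathbb E_z\max_{y\in\mathbb F_q}\Pr[y\mid z]>2\delta .$$

This takes quasi-polynomial time. By Lemma C.1, a NO formula is never accepted.

For a YES formula, consider the reward that equals 1 at the last step if all $T$ records are canonical, and 0 otherwise. Then $V^*=1$. Let the adversary erase rewards while its budget lasts.

Let $E$ be the event that every policy in the zero-reward run, including the output, has value below $\epsilon/4$. Draw the true rewards alongside that run. Episodes whose policy has value below $\epsilon/4$ earn at most $\epsilon K/4$ rewards in expectation. They earn more than $\epsilon K$ with probability at most $1/4$. So with probability at least $\Pr[E]-1/4$, the attacked run coincides with the zero-reward run and $E$ holds. The learner's guarantee applies by Section C.3, and gives

$$(\Pr[E]-1/4)(1-\epsilon/4)\le1/2 .$$

Thus with probability at least $1/5$, some policy has value at least $\epsilon/4$. At some state that begins a stage, this policy produces a canonical record with probability at least $(\epsilon/4)^{1/T}\ge D^{-1/2}/2$. That probability is at most $\Pr[y=w^*(z)]+1/D$. Therefore $\Pr[y=w^*(z)]>2\delta$, and the procedure accepts. ∎

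## D Proof of Theorem 6.1

The learner collects $H$ batches of $N$ episodes, with a uniform action at step $h$ of batch $h$. Put

$$\eta=H\epsilon,\quad\Lambda=\ln(3S),\quad\Delta=\sqrt{128AC\Lambda H\eta},\quad L=8AC/\Delta,\quad\beta=4HL\eta=\Delta/(4\Lambda).$$

We may assume $\Delta\le1$, and then $\eta\le\Delta/16$.

Let $\nu_h(s,a)$ and $\nu_h(s)$ be the empirical frequencies in batch $h$. Let $\hat P_h,\hat r_h$ be the empirical estimates, defined arbitrarily at unvisited pairs. At most $\eta N$ episodes are corrupted. For a large enough $N=\operatorname{poly}(S,A,H,1/\epsilon)$, Azuma's inequality gives, with probability at least $1-\eta$ and for all $h$,

$$\sum_{s,a}\nu_h(s,a)\big(\|\hat P_h-P_h\|_1+|\hat r_h-r_h|\big)(s,a)\le4\eta,\qquad\sum_{s,a}\Big|\nu_h(s,a)-\frac{\nu_h(s)}A\Big|\le\eta.\tag{4}$$

We include in this event the analogue of (E3) for the indicators of the sets $U$ defined below.

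**Flows.** A *flow* for a kernel $P'$ is a sequence of functions $0\le\varphi_j\le L\nu_j$ with $\sum_a\varphi_j(s,a)\le I_j(s)$. Here $I_1$ is the point mass at $s_1$, and $I_{j+1}=\sum_{s,a}\varphi_j(s,a)P'_j(\cdot\mid s,a)$. Flows form an explicit polytope. The *policy of a flow* chooses actions in proportion to $\varphi_j(s,\cdot)$. Its occupancy measures under $P'$ dominate the flow.

A flow for one of $P,\hat P$ can be transferred to the other. Set $\varphi_j'(s,a)=\varphi_j(s,a)\min\{1,I'_j(s)/I_j(s)\}$, where $I'_j$ is computed from $\varphi'_{j-1}$ with the other kernel. By (4),

$$\|\varphi_j-\varphi'_j\|_1\le\|(I_j-I'_j)_+\|_1,\qquad\|(I_{j+1}-I'_{j+1})_+\|_1\le\|\varphi_j-\varphi_j'\|_1+4L\eta .$$

So all these deficits are at most $\beta$, and the action proportions are unchanged.

**Damping.** Before batch $h$, introduce variables $\theta_j(s,a,s')\in[0,\Lambda]$ for $j<h$. Define

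$$m_\theta(s)=\max_\pi\ \mathbb E^{\hat P,\pi}\Big[e^{-\sum_{j<h}\theta_j(s_j,a_j,s_{j+1})}\,1\{s_h=s\}\Big].$$

This is a maximum of sums of exponentials, so it is convex in $\theta$. Dynamic programming computes its value and a subgradient. Minimize $\sum_sm_\theta(s)$, to accuracy $1/2$, subject to

$$\sum_{j<h}\sum_{s,a,s'}L\nu_j(s,a)\,\hat P_j(s'\mid s,a)\,\theta_j(s,a,s')\le\Delta/2.\tag{5}$$

This is a Lipschitz convex program over a bounded polytope, so it takes polynomial time.

To bound the optimum, take $\theta=\min\{\Lambda,(\ln(\hat P/P))_+\}$ entrywise, with $\theta=0$ where $\hat P=0$. Then $\hat P\theta\le2\Lambda(\hat P-P)_+$, so (4) implies (5). A path with no entry $\theta=\Lambda$ has damped weight at most its probability under $P$. The other paths have total damped weight at most $e^{-\Lambda}$. Hence $\sum_sm_\theta(s)\le C+1/3$, and the computed solution $m$ has mass at most $C+1$.

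Every $\hat P$-flow is generated by a policy that may stop early. Damping its paths leaves a measure at step $h$ that is dominated by $m$. By (5) and $1-e^{-x}\le x$, damping removes mass at most $\Delta/2$. Therefore

$$\|(I_h-m)_+\|_1\le\Delta/2\quad\text{for every }\hat P\text{-flow}.\tag{6}$$

**Collecting batch $h$.** Before each episode, let $U$ be the set of states $s$ seen fewer than $NAm(s)/L$ times so far in this batch. Find the $\hat P$-flow that maximizes $I_h(U)$, and follow its policy for $h-1$ steps. The number of episodes that land in the current $U$ is at most

$$NA(C+1)/L+S\le N\Delta/4+S .$$

Suppose some flow has $I_h(U)>\Delta$ for the final $U$. Since $U$ only shrinks, every episode had clean probability at least $\Delta-\beta$ of landing in its current $U$. At least $N(\Delta-\beta-2\eta)\ge5N\Delta/8$ episodes then did so, a contradiction for our choice of $N$.

Off the final $U$ we have $m(s)\le L\nu_h(s)/A$. With (6), every $\hat P$-flow therefore satisfies

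$$\sum_s\big(I_h(s)-L\nu_h(s)/A\big)_+\le3\Delta/2.\tag{7}$$

**Output.** Return the policy of the $\hat P$-flow that maximizes $\sum_h\langle\varphi_h,\hat r_h\rangle$.

To bound its gap, let $\pi^*$ be a deterministic optimal policy. Build a $P$-flow step by step, setting

$$\varphi_h(s,\pi_h^*(s))=\min\{I_h(s),\,L\nu_h(s,\pi_h^*(s))\}.$$

By transfer, (7) and (4), each step loses mass at most $3\Delta/2+\beta+L\eta\le2\Delta$. This flow thus earns at least $V^*-2H^2\Delta$.

Transferring a flow and exchanging $r$ with $\hat r$ costs at most $(H+1)\beta$. We pay this once to move the flow above to $\hat P$, and once to move the maximizer back to $P$. The output therefore has gap at most $3H^2\Delta$. The failure event adds at most $H\eta$, which proves the theorem. ∎
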